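\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\id}{\mathbf e}
\newcommand{\wt}{\widetilde}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\RNM}{\mathrm{RNM}}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\OPT}{OPT}
\allowdisplaybreaks

\title{Report Noisy Max for Euclidean Jordan Algebras\\ with Applications to Private Eigenvector Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a Euclidean Jordan algebra of rank $r$, the Gaussian mechanism needs noise of order $\sqrt r\,\Delta/\epsilon$ when the sensitivity $\Delta$ is measured in spectral norm. We ask how much noise it needs if only the top idempotent of the noisy element is released. For a simple algebra, we prove that $O(\Delta\sqrt{\log(r/\delta)}/\epsilon)$ suffices. In particular, the exact top eigenvector of a symmetric matrix plus GOE noise is private under spectral norm adjacency at essentially the noise level of one scalar query. For a general algebra, the noise that is necessary and sufficient is $r_2^{1/6}\Delta/\epsilon$ up to logarithmic factors, where $r_2$ is the \emph{second} largest rank of a simple component. One extra scalar Gaussian per component removes the factor $r_2^{1/6}$. As an application, objective perturbation over the spectraplex has the nearly optimal error $\wt O(\sqrt r\,\Delta/\epsilon)$, with no assumption on the norm or the eigenvalue gaps of the input.
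\end{abstract}

\section{Introduction}

Many private algorithms add noise to an object and then publish only a decision made from it. The basic example is \emph{report noisy max}, which perturbs $r$ scores of sensitivity $\Delta$ and names the largest~\cite{dr14}. Publishing all the scores takes Gaussian noise of order $\sqrt r\,\Delta/\epsilon$, but publishing the winner takes only $O(\Delta\sqrt{\log(r/\delta)}/\epsilon)$~\cite{zw22,krw24}. The reason is that any change to the scores can be offset by raising the winner's noise by $2\Delta$.

Song, Xue and Zhang~\cite{sxz25} extended the Gaussian mechanism to Euclidean Jordan algebras (EJAs), which include $\R^r$ and the $r\times r$ symmetric matrices. Here $\ell_\infty$ sensitivity means spectral norm sensitivity. It is the relevant notion when one person contributes a whole matrix, such as a projection, a Hessian or a semidefinite constraint. Their objective private solver perturbs the objective with noise of order $\sqrt r\,\Delta/\epsilon$ and then optimizes. Over the trace one slice of the cone, it returns the top idempotent of the noisy element, so it is the Jordan algebra version of report noisy max. This suggests a question that does not appear to have been asked:
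\begin{center}
\emph{Does the Gaussian mechanism need the factor $\sqrt r$ when only its top idempotent is released?}
\end{center}
The scalar argument does not apply, because the candidates form a continuum and a change of the input rotates them.

We answer the question for every EJA, and our contributions have three parts. (1) For simple algebras, including real symmetric and complex Hermitian matrices, $\sqrt r$ can be dropped: noise $O(\Delta\sqrt{\log(r/\delta)}/\epsilon)$ is private. This is optimal up to a constant when $\delta\le\min\{\epsilon^2,1/r\}/10$. (2) Although the factor can be dropped both for $\R^r$ and for matrices, it cannot be dropped for a pair of matrices. In general it must be replaced by $r_2^{1/6}$, up to logarithmic factors, where $r_2$ is the second largest rank of a simple component. The exponent comes from Tracy--Widom fluctuations. (3) Adding one scalar Gaussian to each component restores the bound in (1) on every EJA. This gives a private linear optimization oracle for the trace one slice of every symmetric cone. On $r\times r$ matrices, its error is $\wt O(\sqrt r\,\Delta/\epsilon)$, compared with $\wt O(r\Delta/\epsilon)$ from the standard analyses of the Gaussian and exponential mechanisms.

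\paragraph{Roadmap.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rnm} states the privacy theorems and outlines their proofs. Section~\ref{sec:app} gives applications, and Section~\ref{sec:concl} lists open problems. Appendix~\ref{app:prelim} reduces privacy to a coarse comparison of densities. Appendix~\ref{app:simple} proves that comparison for simple algebras. Appendix~\ref{app:main} derives the upper and lower bounds.

\section{Related Work}\label{sec:related}

\noindent{\bf Private Selection and Cone Programming.} Gaussian report noisy max over finitely many candidates is analyzed in~\cite{zw22,krw24,lpb24}. Private linear programming was studied systematically in~\cite{hrru14} and extended to symmetric cones in~\cite{sxz25}, which is the closest work to ours. The covering solver of~\cite{sxz25} selects an idempotent by the exponential mechanism on a net of exponential size. Chu and Zhang~\cite{cz26} give a solver for general symmetric cone programs of dimension $k$ that violates $\wt O(k^2/\epsilon)$ constraints, with logarithmic dependence on the accuracy.

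\vspace{2mm}
\noindent{\bf Private Eigenvectors.} Taking eigenvectors of a Gaussian perturbation is the Analyze Gauss algorithm of~\cite{dttz14}. Its utility has been refined in~\cite{mv22,tvv25}. These works obtain privacy by post-processing, so the noise is calibrated to the Frobenius sensitivity. The exponential mechanism~\cite{css13,kt13} has error $\wt O(r\Delta/\epsilon)$. The noisy power method~\cite{hr13,hp14} can be run under spectral norm adjacency and scales with $\sqrt r$, but it pays for its iterations, whose number grows with the norm of the input relative to the gap or the target error. Other recent bounds depend on gaps and coherence~\cite{dn25}, or concern i.i.d.\ samples~\cite{en26,gkty26}. Yun and Dudeja~\cite{yd25} are close to us in spirit. They compute the asymptotic privacy loss of the exponential mechanism under rank one changes, for data sets with a spectral gap, and show that worst case bounds can be pessimistic. Our bounds concern Gaussian noise and changes of any rank, and they hold for every input in every dimension.

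\vspace{2mm}
\noindent{\bf Random Matrices.} Our density formula is of Kac--Rice type~\cite{f04,abc13}. The determinant identity in Lemma~\ref{lem:upper} is a case of the duality of Desrosiers~\cite{d09}, which we reprove. The real case of Lemma~\ref{lem:lower} is closely related to \v Sver\'ak's quasiconvexity theorem~\cite{s92}. The edge location we use is that of free convolution with a semicircle law~\cite{b97}. Using Ehrhard's inequality to control lower tails of convex functions is an idea of Paouris and Valettas~\cite{pv18}. Edge theorems for deformed matrices such as~\cite{ls15} assume a regular deformation. Privacy must hold for all inputs, so we prove the edge estimates we need directly.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\wt O(\cdot)$ also hides logarithmic factors. We write $\Phi$ for the standard normal distribution function and $t_+=\max\{t,0\}$. A scalar added to a matrix stands for that multiple of the identity.

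\subsection{Euclidean Jordan Algebras}
The following facts are in~\cite{fk94}. Let $\J$ be an EJA with product $\circ$, identity $\id$, cone of squares $\K$, rank $r$, dimension $k$ and inner product $\langle x,y\rangle=\Tr(x\circ y)$. Each $x$ equals $\sum_{i\le r}\lambda_iq_i$ for a Jordan frame of primitive idempotents $q_i$, and $\|x\|_\infty=\max_i|\lambda_i|\le\|x\|_2$. When the largest eigenvalue $\lmax(x)$ is simple, we call its idempotent $q(x)$ the \emph{top idempotent}. It maximizes $\langle x,y\rangle$ over $\{y\in\K:\Tr(y)=1\}$.

The algebra is an orthogonal sum of simple components $\J_1,\dots,\J_B$, with identities $\id_b$, dimensions $k_b$ and ranks $r_1\ge r_2\ge\cdots$. We set $r_2=1$ if $B=1$. A simple algebra of rank $n\ge4$ is the algebra $\Herm_n(\F)$ of Hermitian matrices over $\F\in\{\R,\mathbb C,\mathbb H\}$, and its Peirce constant is $d=\dim_\R\F$. In that case $q(X)=vv^*$ for a unit top eigenvector $v$.

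A primitive idempotent $q$ gives the orthogonal Peirce decomposition $\J=\R q\oplus\J_{1/2}(q)\oplus\J_0(q)$ into eigenspaces of $y\mapsto q\circ y$. The primitive idempotents of each component form a compact manifold whose tangent space at $q$ is $\J_{1/2}(q)$.

\subsection{Differential Privacy}
Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $r\ge2$.

\begin{definition}
A mechanism $\mathcal M$ on $\J$ is $(\epsilon,\delta)$-private with sensitivity $\Delta$ if $\Pr[\mathcal M(x)\in A]\le e^\epsilon\Pr[\mathcal M(x')\in A]+\delta$ for all events $A$ and all $x,x'$ with $\|x-x'\|_\infty\le\Delta$.
\end{definition}

\section{Report Noisy Max for Euclidean Jordan Algebras}\label{sec:rnm}

\begin{definition}
Let $z$ be a standard Gaussian element of $\J$, and let $\xi_1,\dots,\xi_B$ be independent standard normal scalars. Define
\[
\RNM_\sigma(x)=q(x+\sigma z),\qquad
\RNM^+_\sigma(x)=q\Big(x+\sigma z+\sigma\sum_{b}\xi_b\id_b\Big).
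\]
\end{definition}

The first mechanism post-processes the generic Gaussian mechanism, so \cite[Corollary 4.4]{sxz25} shows that it is private at $\sigma=\Delta\sqrt{2r\log(1.25/\delta)}/\epsilon$. The two mechanisms coincide when $\J$ is simple.

\subsection{Simple Algebras}

\begin{theorem}[Informal version of Theorems~\ref{thm:plus} and~\ref{thm:lb}]\label{thm:simple_inf}
If $\J$ is simple, then $\RNM_\sigma$ is $(\epsilon,\delta)$-private with sensitivity $\Delta$ at $\sigma=O(\Delta\sqrt{\log(r/\delta)}/\epsilon)$. For $\delta\le\epsilon/10$, it needs $\sigma=\Omega(\Delta\sqrt{\log(\epsilon/\delta)}/\epsilon)$.
\end{theorem}

To outline the proof, take $\sigma=1$ and $L\approx\log(r/\delta)$. The density $p_X(v)$ of the top eigenvector is log-concave in the input $X$. A privacy loss of $O(L)$ at distance $\sqrt L$ therefore implies a loss of $O(\Delta\sqrt L)$ at any smaller distance $\Delta$. So we only need to know the density up to a factor $e^{O(L)}$.

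The density is a Gaussian term times the expected determinant of a random matrix, restricted to the event that the matrix is positive definite. We bound this expectation from above by a duality that trades the large random matrix for a $4\times4$ one. We bound it from below by showing that a power of the determinant is a submartingale for matrix Brownian motion with the right amount of extra scalar noise. The two bounds agree up to $e^{O(L)}$. Roughly, they compare $v$ with a Gaussian vector of covariance $(\omega-X)^{-2}/2$, where $\Tr(\omega-X)^{-2}\le2$. The logarithm of that Gaussian density has second derivative $O(\|E\|_\infty^2)$ when $X$ moves in direction $E$, whatever the dimension.

\subsection{Direct Sums}

\begin{theorem}[Informal version of Theorems~\ref{thm:sum} and~\ref{thm:lb}]\label{thm:sum_inf}
For every EJA, $\RNM_\sigma$ is $(\epsilon,\delta)$-private with sensitivity $\Delta$ at $\sigma=O(r_2^{1/6}\log^2(r/\delta)\Delta/\epsilon)$. For $\delta\le\epsilon/10$, it needs $\sigma=\Omega(r_2^{1/6}\Delta/\epsilon)$.
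\end{theorem}

The output reveals which component has the largest noisy eigenvalue. In a component of rank $n$, that eigenvalue may fluctuate by only $\sigma n^{-1/6}$. A contest between two components is blurred by the larger of their two fluctuations, which explains why the second largest rank appears. This is the only obstruction.

\begin{theorem}[Informal version of Theorem~\ref{thm:plus}]\label{thm:plus_inf}
For every EJA, $\RNM^+_\sigma$ is $(\epsilon,\delta)$-private with sensitivity $\Delta$ at $\sigma=O(\Delta\sqrt{\log(r/\delta)}/\epsilon)$.
\end{theorem}

\section{Private Optimization over Symmetric Cones}\label{sec:app}

Let $\kappa=\max_bk_b/r_b$. It equals $1$ for $\R^r$, $(r+1)/2$ for $r\times r$ real symmetric matrices, and $k/2$ for a second-order cone.

\begin{corollary}[Linear optimization]\label{cor:oracle}
For every EJA there is an $(\epsilon,\delta)$-private mechanism with sensitivity $\Delta$ that uses one spectral decomposition and outputs a primitive idempotent $q$ with the following property. For every input $x$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,
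\[
\langle x,q\rangle\ge\lmax(x)-O\Big(\frac\Delta\epsilon\sqrt{\log(r/\delta)}\,\big(\sqrt\kappa+\sqrt{\log(r/\beta)}\big)\Big).
\]
\end{corollary}

\begin{proof}
Use $\RNM^+_\sigma$, whose error is at most $2\sigma\max_b(\|z_b\|_\infty+|\xi_b|)$. For a matrix component, $\E\|z_b\|_\infty=O(\sqrt{r_b})$. For a component of rank at most $3$, $\E\|z_b\|_\infty\le\sqrt{k_b}$. Both bounds are $O(\sqrt\kappa)$. Since $\|z_b\|_\infty$ is $1$-Lipschitz, Gaussian concentration and a union bound finish the proof.
\end{proof}

For real symmetric matrices, constant $\epsilon$ and inverse polynomial $\delta$, error of order $\sqrt r\,\Delta$ is necessary up to logarithmic factors, even if neighboring inputs differ by a matrix of rank one~\cite{dttz14}. So protecting changes of arbitrary rank costs only logarithmic factors more.

The oracle can also replace the net in the covering solver of~\cite{sxz25}. That solver violates $\wt O(\kappa\OPT^2/(\epsilon\alpha^2))$ constraints and requires $\J$ to be simple.

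\begin{corollary}[Covering programs]
Over any EJA, consider a feasible program $\min\{\Tr(y):y\in\K,\ \langle a_i,y\rangle\ge1\ \forall i\in[m]\}$, where all admissible constraints have $a_i\in\K$ and $\|a_i\|_\infty\le1$. Suppose its value $\OPT$ and a bound $\bar m\ge m+1$ are public, and let $\alpha\in(0,1)$. For some $s=\wt O(\sqrt\kappa\,\OPT^2/(\epsilon\alpha^2))$, there is an algorithm for instances with $m\ge s$ that is $(\epsilon,\delta)$-private under adding or removing a constraint. It outputs $y\in\K$ of trace $\OPT$ such that, with probability $1-\beta$, fewer than $s$ constraints have $\langle a_i,y\rangle<1-\alpha$.
\end{corollary}

\begin{proof}
The dense multiplicative weights reduction of~\cite{hrru14}, as stated in \cite[Lemmas B.5 and B.6]{sxz25}, gives this accuracy by averaging the answers to $N=O(\OPT^2\alpha^{-2}\log\bar m)$ oracle calls. Each call must maximize $\langle M,y\rangle$ over $\{y\in\K:\Tr(y)=\OPT\}$ to within $\alpha/3$, with failure probability $\beta/N$. Given the earlier answers, $M$ has $\ell_\infty$ sensitivity $O(1/s)$. Answer with $\OPT\cdot q$, where $q$ comes from Corollary~\ref{cor:oracle} with privacy parameters $\epsilon/\sqrt{8N\log(2/\delta)}$ and $\delta/(2N)$. Advanced composition~\cite{dr14} gives privacy. The error per call is $\wt O(\OPT\sqrt{\kappa N}/(s\epsilon))$, which is at most $\alpha/3$ for the stated $s$.
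\end{proof}

\section{Conclusion}\label{sec:concl}

We determined, up to logarithmic factors, the Gaussian noise that makes the top idempotent private in every Euclidean Jordan algebra. Three questions remain. (1) We release one eigenvector. Are the top $p$ eigenvectors of a single noisy matrix private at $\sigma=\wt O(\sqrt p\,\Delta/\epsilon)$? (2) The bounds in Theorem~\ref{thm:sum_inf} differ by $\log^2(r/\delta)$, and we do not know whether Theorem~\ref{thm:simple_inf} needs any dependence on $r$. (3) Our constants are not optimized, and practical use would need explicit ones.

\begin{thebibliography}{GKTY26}\small
\bibitem[ABC13]{abc13} A. Auffinger, G. Ben Arous, J. \v Cern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.}, 2013.
\bibitem[Bia97]{b97} P. Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.}, 1997.
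\bibitem[CSS13]{css13} K. Chaudhuri, A. Sarwate, K. Sinha. A near-optimal algorithm for differentially-private principal components. \emph{JMLR}, 2013.
\bibitem[CZ26]{cz26} D. Chu, R. Zhang. Row-private symmetric cone programming: scale-efficient algorithm and lower bound. arXiv:2611.40177.
\bibitem[Des09]{d09} P. Desrosiers. Duality in random matrix ensembles for all $\beta$. \emph{Nuclear Phys. B}, 2009.
\bibitem[dN25]{dn25} T. d'Orsi, G. Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679.
\bibitem[DR14]{dr14} C. Dwork, A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem[DTTZ14]{dttz14} C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. \emph{STOC}, 2014.
\bibitem[Ehr83]{e83} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 1983.
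\bibitem[EN26]{en26} A. Ene, H. L. Nguyen. Gap-free differentially private PCA for Gaussian data. arXiv:2609.31614.
\bibitem[FK94]{fk94} J. Faraut, A. Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford, 1994.
\bibitem[Fyo04]{f04} Y. Fyodorov. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. \emph{Phys. Rev. Lett.}, 2004.
\bibitem[GKTY26]{gkty26} A. Gu, S. Kumar, K. Tian, C. Yang. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508.
\bibitem[HP14]{hp14} M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. \emph{NeurIPS}, 2014.
\bibitem[HR13]{hr13} M. Hardt, A. Roth. Beyond worst-case analysis in private singular vector computation. \emph{STOC}, 2013.
\bibitem[HRRU14]{hrru14} J. Hsu, A. Roth, T. Roughgarden, J. Ullman. Privately solving linear programs. \emph{ICALP}, 2014.
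\bibitem[KRW24]{krw24} A. Koskela, R. Redberg, Y.-X. Wang. Privacy profiles for private selection. arXiv:2402.06701.
\bibitem[KT13]{kt13} M. Kapralov, K. Talwar. On differentially private low rank approximation. \emph{SODA}, 2013.
\bibitem[LPB24]{lpb24} J. Lebensold, D. Precup, B. Balle. On the privacy of selection mechanisms with Gaussian noise. arXiv:2402.06137.
\bibitem[LR10]{lr10} M. Ledoux, B. Rider. Small deviations for beta ensembles. \emph{Electron. J. Probab.}, 2010.
\bibitem[LS15]{ls15} J. O. Lee, K. Schnelli. Edge universality for deformed Wigner matrices. \emph{Rev. Math. Phys.}, 2015.
\bibitem[MV22]{mv22} O. Mangoubi, N. Vishnoi. Re-analyze Gauss: bounds for private matrix approximation via Dyson Brownian motion. arXiv:2211.06418.
\bibitem[Pr\'e73]{p73} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 1973.
\bibitem[PV18]{pv18} G. Paouris, P. Valettas. A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.}, 2018.
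\bibitem[\v Sve92]{s92} V. \v Sver\'ak. New examples of quasiconvex functions. \emph{Arch. Rational Mech. Anal.}, 1992.
\bibitem[SXZ25]{sxz25} Z. Song, J. Xue, L. Zhang. Differential privacy for Euclidean Jordan algebra with applications to private symmetric cone programming. arXiv, 2025. Numbering follows the revised version.
\bibitem[TVV25]{tvv25} P. Tran, N. Vishnoi, V. Vu. Spectral perturbation bounds for low-rank approximation with applications to privacy. arXiv:2510.25670.
\bibitem[Yam78]{y78} M. Yamazato. Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.}, 1978.
\bibitem[YD25]{yd25} Y. Yun, R. Dudeja. High-dimensional asymptotics of differentially private PCA. arXiv:2511.07270.
\bibitem[ZW22]{zw22} Y. Zhu, Y.-X. Wang. Adaptive private-$k$-selection with adaptive $k$ and application to multi-label PATE. \emph{AISTATS}, 2022.
\end{thebibliography}

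\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{More Preliminaries}\label{app:prelim}

\begin{lemma}[Known results]\label{lem:tools}\leavevmode
\begin{enumerate}
\item[(a)] Marginals of log-concave functions are log-concave~\cite{p73}.
\item[(b)] If $F$ is a convex function of a standard Gaussian vector, then $t\mapsto\Phi^{-1}(\Pr[F\le t])$ is concave~\cite{e83}.
\item[(c)] Self-decomposable laws on $\R$ are unimodal~\cite{y78}. These include positive combinations of independent $\chi^2$ variables.
\item[(d)] A standard Gaussian element $G$ of $\Herm_n(\F)$ has $\mathrm{Var}(\lmax(G))=O(n^{-1/3})$~\cite{lr10}.
\end{enumerate}
\end{lemma}

We also use the following form of Markov's inequality. For probability densities $p$ and $p'$,
\begin{equation}\label{eq:markov}
\Pr_{q\sim p}[\,p'(q)>e^Lp(q)\,]\le e^{-L}.
\end{equation}

Densities of idempotents are taken with respect to Riemannian volume, which is counting measure on isolated points. Let $f_x(q,\lambda)$ be the joint density of $q(x+z)$ and $\lmax(x+z)$, and let $p_x(q)=\int f_x(q,\lambda)\,d\lambda$.

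\begin{lemma}[Density of the top idempotent]\label{lem:density}
For $y\in\J_0(q)$, let $T_{\lambda,y}$ be the operator $u\mapsto\lambda u-2y\circ u$ on $\J_{1/2}(q)$. Then
\[
f_x(q,\lambda)=(2\pi)^{-k/2}\int_{y\in\J_0(q),\ y\prec\lambda(\id-q)}e^{-\|\lambda q+y-x\|_2^2/2}\det(T_{\lambda,y})\,dy,
\]
where $\prec$ is the strict order of $\J_0(q)$. For each $q$, the function $x\mapsto p_x(q)$ is positive and log-concave.
\end{lemma}

\begin{proof}
Almost every $Y\in\J$ is uniquely $\lambda q+y$ with $(q,\lambda,y)$ as above. Differentiating $Y\circ q=\lambda q$ and projecting onto $\J_{1/2}(q)$ shows that this component of $dY$ is $T_{\lambda,y}\,dq$. For fixed $q$, the pair $(\lambda,y)$ moves $Y$ isometrically in the orthogonal complement. So the Jacobian is $\det T_{\lambda,y}$, which gives the formula.

The eigenvalues of $T_{\lambda,y}$ are the numbers $\lambda-\lambda_j>0$, where $\lambda_j$ runs over the other eigenvalues of $Y$ in the simple component of $q$. Each has multiplicity equal to the Peirce constant. Thus $T_{\lambda,y}$ is positive definite and linear in $(\lambda,y)$ on a convex domain. The integrand is therefore jointly log-concave in $(x,\lambda,y)$, and Lemma~\ref{lem:tools}(a) applies.
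\end{proof}

The output density of $\RNM_1^+$ is a Gaussian average of translates of $p_x$ in $x$. It is also log-concave in $x$, by Lemma~\ref{lem:tools}(a).

\begin{lemma}[Coarse comparison suffices]\label{lem:amplify}
Let $P_x$ be the output density of $\RNM_1$ or of $\RNM_1^+$, and let $A\ge1$. Suppose that for all $x$ and all $E$ with $\|E\|_\infty\le T$,
\[
\Pr_{q\sim P_x}[\,P_{x+E}(q)\ge e^{-A}P_x(q)\,]\ge1-\delta.
\]
Then that mechanism with noise $\sigma\ge A\Delta/(T\epsilon)$ is $(\epsilon,\delta)$-private with sensitivity $\Delta$.
\end{lemma}

\begin{proof}
After dividing by $\sigma$, two neighboring inputs have the form $x$ and $x+tE$ with $t=\epsilon/A\le1$ and $\|E\|_\infty\le T$. On the event above, log-concavity gives $P_{x+tE}(q)\ge P_x(q)^{1-t}P_{x+E}(q)^t\ge e^{-\epsilon}P_x(q)$.
\end{proof}

\section{The Top Eigenpair in a Simple Algebra}\label{app:simple}

In this appendix $\J$ is simple of rank $n$, the noise level is $\sigma=1$, and $L\ge\max\{1,\log n\}$. Factors polynomial in $n$ and $L$ are absorbed into $e^{O(L)}$. Our goal is the following two lemmas, in which $c_0,c_1\in(0,1]$ are absolute constants.

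\begin{lemma}[Changing the input]\label{lem:compare}
Let $x,E\in\J$ with $\|E\|_\infty\le T\le\sqrt L$. With probability at least $1-3e^{-L}$ over $(q,\lambda)\sim f_x$,
\[
\int_{\lambda-T+c_0n^{-1/6}}^\infty f_{x+E}(q,\lambda')\,d\lambda'\ge e^{-O(L)}p_x(q).
\]
\end{lemma}

\begin{lemma}[Shifting the top eigenvalue]\label{lem:shift}
Let $\lambda=\lmax(x+z)$ and $|\tau|\le c_1n^{-1/6}/L$. For every Borel set $A$, we have $\Pr[\lambda+\tau\in A]\le e\Pr[\lambda\in A]+3e^{-L}$.
\end{lemma}

\begin{proof}[Proof of both lemmas for $n\le3$]
Put $E'=E+(T-c_0n^{-1/6})\id$, so that $\|E'\|_2^2=O(L)$. Let $I(x')=\int_\lambda^\infty f_{x'}(q,\lambda')\,d\lambda'$. The integral in Lemma~\ref{lem:compare} is $I(x+E')$. Lemma~\ref{lem:density} and the Cauchy--Schwarz inequality give
\[
I(x+E')\,I(x-E')\ge e^{-\|E'\|_2^2}I(x)^2.
\]
The ratio $I(x)/p_x(q)$ is uniform on $[0,1]$, so it is at least $e^{-L}$ with probability $1-e^{-L}$. By~\eqref{eq:markov}, $I(x-E')\le p_{x-E'}(q)\le e^Lp_x(q)$ with probability at least $1-e^{-L}$. This proves Lemma~\ref{lem:compare}.

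For Lemma~\ref{lem:shift}, $\lambda+\tau$ is the top eigenvalue for the input $x+\tau\id$, and $\|\tau\id\|_2\le\sqrt3c_1/L$. For small $c_1$, the Gaussian likelihood ratio exceeds $e$ with probability at most $e^{-L}$.
\end{proof}

From now on $\J=\Herm_n(\F)$ with $n\ge4$ and $d=\dim_\R\F\in\{1,2,4\}$. The letter $G$ denotes a standard Gaussian Hermitian matrix of the appropriate size, and $\Tr$ is the real part of the trace. For $\zeta\in\mathbb C$, we put $\det(\zeta-Y)=\prod_j(\zeta-y_j)$, where the $y_j$ are the eigenvalues of $Y$. On functions of the eigenvalues, the Laplacian of $\Herm_m(\F)$ is
\begin{equation}\label{eq:lap}
\nabla^2=\sum_j\partial_j^2+d\sum_{j<l}\frac{\partial_j-\partial_l}{y_j-y_l}.
\end{equation}

\subsection{Two Determinant Bounds}

For $W\in\Herm_m(\F)$, define
\[
Z_W(\lambda)=\E\big[\det(\lambda-W-G)^d\,\mathbf 1\{W+G\prec\lambda\}\big].
\]

\begin{lemma}\label{lem:lower}
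If $\omega>\lmax(W)$, then $\int e^{-(\lambda-\omega)^2}Z_W(\lambda)\,d\lambda\ge\sqrt\pi\det(\omega-W)^d$.
\end{lemma}

\begin{proof}
Let $S_t=\omega-W+\beta_t/\sqrt2-G_t$, where $\beta_t$ and $G_t$ are independent standard Brownian motions in $\R$ and $\Herm_m(\F)$. On functions of the eigenvalues, twice its generator is $\nabla^2+\frac12(\sum_j\partial_j)^2$. For $P=\prod_jy_j^d$,
\[
\frac{\nabla^2P}P=\sum_j\frac{d^2-d}{y_j^2}-\sum_{j<l}\frac{d^2}{y_jy_l},\qquad
\frac{(\sum_j\partial_j)^2P}{2P}=\sum_j\frac{d^2-d}{2y_j^2}+\sum_{j<l}\frac{d^2}{y_jy_l}.
\]
The cross terms cancel, so the polynomial $P(S_t)$ has nonnegative drift while $S_t\succ0$. Let $\tau$ be the first time at which $S_t$ is singular. Then $P(S_\tau)=0$, and optional stopping gives
\[
P(S_0)\le\E P(S_{\tau\wedge1})\le\E[P(S_1)\mathbf 1\{S_1\succ0\}].
\]
Finally, $\omega+\beta_1/\sqrt2$ has density $\pi^{-1/2}e^{-(\lambda-\omega)^2}$.
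\end{proof}

\begin{lemma}\label{lem:upper}
If $\omega>\lmax(W)$ and $\frac d2\Tr(\omega-W)^{-2}\le\theta<1$, then for all real $\lambda$ and $\eta$,
\[
\E|\det(\lambda+i\eta-W-G)|^d\le(1-\theta)^{-5}\exp\Big((\lambda-\omega)^2+\frac{\eta^2}{1-\theta}\Big)\det(\omega-W)^d.
\]
\end{lemma}

\begin{proof}
Choose $\F'$ with $\dim_\R\F'=4/d$. For $Y\in\Herm_m(\F)$ and $U\in\Herm_4(\F')$ with eigenvalues $y_j$ and $u_a$, consider the polynomial $P(Y,U)=\prod_{a,j}(u_a-y_j)$. Put
\[
t_{aj}=\frac1{u_a-y_j},\qquad \Sigma_1=\sum_j\sum_{a<b}t_{aj}t_{bj},\qquad \Sigma_2=\sum_a\sum_{j<l}t_{aj}t_{al}.
\]
By~\eqref{eq:lap}, $\nabla_Y^2P=(2\Sigma_1-d\Sigma_2)P$ and $\nabla_U^2P=(2\Sigma_2-\frac4d\Sigma_1)P$. Hence $\nabla_Y^2P=-\frac d2\nabla_U^2P$. The two Laplacians commute, so $e^{\nabla_Y^2/2}P=e^{-d\nabla_U^2/4}P$. In other words, for a standard Gaussian $Q\in\Herm_4(\F')$,
\[
\E P(W+G,U)=\E P(W,U+i\sqrt{d/2}\,Q),
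\]
where $P$ is extended polynomially to complex $U$.

Take $U=\lambda+i\eta D$ with $D=\mathrm{diag}(1,1,-1,-1)$. The left side becomes $\E|\det(\lambda+i\eta-W-G)|^4$. On the right, we shift the contour. For a polynomial $F$ and a real element $N$, we have $\E F(Q)=\E[F(Q+iN)e^{\|N\|_2^2/2-i\langle Q,N\rangle}]$. With $N=\sqrt{2/d}\,(\lambda-\omega)I$, this bounds the right side by
\[
e^{4(\lambda-\omega)^2/d}\,\E|P(W,\omega+iV)|,\qquad V=\eta D+\sqrt{d/2}\,Q.
\]
Applying $|a+it|\le ae^{t^2/(2a^2)}$, valid for $a>0$, to each factor gives
\[
|P(W,\omega+iV)|\le\det(\omega-W)^4e^{\theta\|V\|_2^2/d}.
\]
Since $Q$ has dimension $4+24/d$, a Gaussian integral gives
\[
\E e^{\theta\|V\|_2^2/d}=(1-\theta)^{-2-12/d}\exp\Big(\frac{4\theta\eta^2}{d(1-\theta)}\Big).
\]
The lemma follows from $\E|\det|^d\le(\E|\det|^4)^{d/4}$ and $d/2+3\le5$.
\end{proof}

\subsection{Comparison with Gaussian Vectors}

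Let $\mathbb S$ be the unit sphere of $\F^n=\R^{dn}$ with its surface measure. For $A\succ0$, let
\[
\gamma_A(v)=\pi^{-dn/2}\det(A)^{d/2}e^{-v^*Av},
\]
which is a probability density on $\F^n$.

\begin{lemma}\label{lem:sphere}
We have $\int_{\mathbb S}\gamma_A\le dn$. There is an absolute constant $C$ such that, if $\frac d2\Tr A^{-1}=1$, then the integral of $\gamma_A$ over $\{v\in\mathbb S:v^*Av\le Cn\}$ is at least $1/C$.
\end{lemma}

\begin{proof}
For $0\le t\le1$ we have $\gamma_A(tv)\ge\gamma_A(v)$. Integrating over the unit ball proves the first claim.

For the second, let $R=|\zeta|^2$ with $\zeta\sim\gamma_A$. Then $R$ is a positive combination of independent $\chi_1^2$ variables. It has mean $1$ and kurtosis at most $15$. A centered variable $V$ satisfies $\Pr[V>0]\ge(\E V^2)^2/(4\E V^4)$, so both $\Pr[R<1]$ and $\Pr[R>1]$ are at least $1/60$. By Markov's inequality, $\Pr[1<R\le120]\ge1/120$. So the density of $R$ is $\Omega(1)$ at some point on each side of $1$. By Lemma~\ref{lem:tools}(c), it is $\Omega(1)$ at $1$, where it equals $\frac12\int_{\mathbb S}\gamma_A$. Finally, $\gamma_A(v)=2^{dn/2}e^{-v^*Av/2}\gamma_{A/2}(v)$, so the set $v^*Av>Cn$ contributes at most $2^{dn/2}e^{-Cn/2}dn$. This is negligible for large $C$.
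\end{proof}

We represent $q=vv^*$ by a unit vector $v$ with a uniformly random phase. We write $f_X(v,\lambda)$ and $p_X(v)$ for the densities on $\mathbb S$. They differ from the earlier ones by a factor independent of $X$, $v$ and $\lambda$. Let $X_v$ be the compression of $X$ to $v^\perp$. Lemma~\ref{lem:density} now reads
\[
f_X(v,\lambda)=\nu_d\,\pi^{-dn/2}\exp\Big(-|Xv|^2+(v^*Xv)^2-\frac{(\lambda-v^*Xv)^2}2\Big)Z_{X_v}(\lambda),
\]
where $\nu_d>0$ depends only on $d$. Define
\[
w=\frac{\lambda+v^*Xv}2,\qquad \varphi_X(\lambda,\omega)=(\lambda-\omega)^2+d\log\det(\omega-X).
\]
Let $a,b$ be either real numbers above $\lmax(X)$ or a nonreal conjugate pair. Then $(a-X)(b-X)\succ0$, and expanding the squares gives
\begin{equation}\label{eq:master}
f_X(v,\lambda)=\nu_d\,\gamma_{(a-X)(b-X)}(v)\;e^{(2w-a-b)^2/2}\;Z_{X_v}(\lambda)\,e^{-(\varphi_X(\lambda,a)+\varphi_X(\lambda,b))/2}.
\end{equation}

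\subsection{The Scales of the Edge}

Fix $X$. There is a unique $\omega>\lmax(X)$ with $\frac d2\Tr(\omega-X)^{-2}=1$. Lemmas~\ref{lem:compare} and~\ref{lem:shift} are unchanged by adding a scalar to $X$, so we assume that this point is $\omega=0$. Then $X\prec0$, and the eigenvalues $m_i>0$ of $-X^{-1}$ satisfy $d\sum_im_i^2=2$. Put
\[
\lambda_*=\frac d2\sum_im_i\le\sqrt{2n},\qquad h(t)=\log(1+t)-t+\frac{t^2}2,\qquad H(y)=d\sum_ih(ym_i).
\]
For $y\ge0$ and for nonreal $y$,
\begin{equation}\label{eq:phi}
\varphi_X(\lambda,y)=\varphi_X(\lambda,0)-2y(\lambda-\lambda_*)+H(y).
\end{equation}
Since $h'(t)=t^2/(1+t)$, for $t>0$ we have $2h\le th'\le3h$, $h''\ge h'/t$ and $h\le t^2/2$. Hence, for $y>0$ and $t\ge1$,
\begin{equation}\label{eq:H}
t^2H(y)\le H(ty)\le t^3H(y),\qquad 2H(y)\le yH'(y)\le3H(y),\qquad H(y)\le y^2.
\end{equation}

Define $s>0$ by $H(s)=L$, and put $\eta=L/s$. The indices with $m_i\ge(dn)^{-1/2}$ contribute at least $1$ to $d\sum_im_i^2$. Together with $h(t)\ge t^3/(3+3t)$, this gives $L\ge\frac{s^2}6\min\{1,s/\sqrt{dn}\}$. So for an absolute $c_0\in(0,1]$,
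\begin{equation}\label{eq:scales}
\sqrt L\le s\le c_0^{-1}n^{1/6}\sqrt L,\qquad c_0n^{-1/6}\sqrt L\le\eta\le\sqrt L.
\end{equation}
We also have
\begin{equation}\label{eq:traces}
\frac d2\Tr(s-X)^{-2}=1-\frac{H''(s)}2\le1-\frac L{s^2},\qquad d\Tr(s-X)^{-3}\le\frac{3L}{s^3}.
\end{equation}

Suppose that $X'$ and $\omega$ satisfy $\omega-X'\succeq s-X$. By eigenvalue monotonicity and interlacing, Lemma~\ref{lem:upper} applies to $W=X'_v$ with $\theta=1-L/s^2$. For this $\theta$ we have $\eta^2/(1-\theta)=L$. The Schur complement formula gives
\begin{equation}\label{eq:schur}
\det(\omega-X'_v)=\det(\omega-X')\cdot v^*(\omega-X')^{-1}v,
\end{equation}
and the last factor lies between $(\omega-v^*X'v)^{-1}$ and $1$. So for all $v$ and $\lambda$,
\begin{equation}\label{eq:U}
Z_{X'_v}(\lambda)\le\E|\det(\lambda+i\eta-X'_v-G)|^d\le e^{O(L)}e^{\varphi_{X'}(\lambda,\omega)}.
\end{equation}

The next lemma shows that~\eqref{eq:U} is nearly attained in a short interval. Let
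\[
\Lambda_{X'}(y)=y+\frac d2\Tr(y-X')^{-1},\qquad\text{so that}\qquad\partial_y\varphi_{X'}(\lambda,y)=2(\Lambda_{X'}(y)-\lambda).
\]
In particular $\Lambda_X(y)=\lambda_*+H'(y)/2$, and~\eqref{eq:H} gives
\begin{equation}\label{eq:Lambda}
t\eta\le\Lambda_X(ts)-\lambda_*\le\tfrac32t^2\eta\qquad(t\ge1).
\end{equation}

\begin{lemma}\label{lem:local}
Let $\|X'-X\|_\infty\le s$, $\omega\ge3s$ and $v\in\mathbb S$. Put $D=\omega-v^*X'v\ge1$ and $\rho=(CL+d\log D)/s$, where $C$ is a large absolute constant. Then
\[
\int_{\Lambda_{X'}(\omega-s)-\rho}^{\Lambda_{X'}(\omega+s)+\rho}Z_{X'_v}(\lambda)\,e^{-\varphi_{X'}(\lambda,\omega)}\,d\lambda\ge\frac{D^{-d}}2.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lower} and~\eqref{eq:schur}, the integral over $\R$ is at least $D^{-d}$. The function $\Lambda_{X'}$ is increasing on $[2s,\infty)$. So~\eqref{eq:U}, applied at $\omega-s$ and at $\omega+s$, bounds the integrand by each of
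\[
e^{O(L)-2s(\Lambda_{X'}(\omega-s)-\lambda)}\qquad\text{and}\qquad e^{O(L)-2s(\lambda-\Lambda_{X'}(\omega+s))}.
\]
The two omitted tails therefore contribute at most $e^{O(L)-2s\rho}\le D^{-d}/2$.
\end{proof}

\subsection{Location of the Top Eigenpair}

Let $Y=X+G$ have eigenvalues $\lambda=\lambda_1>\dots>\lambda_n$ and top eigenvector $v$. Put $g_l=\lambda-\lambda_l$ and
\[
S=1+\sum_{l\ge2}\min\{1,\eta^2/g_l^2\}.
\]

\begin{lemma}\label{lem:edge}
There is an absolute constant $K$ such that, with probability at least $1-e^{-L}$,
\[
|\lambda-\lambda_*|\le K\eta,\qquad|w|\le Ks,\qquad S\le KL.
\]
\end{lemma}

\begin{proof}
Write $u=\lambda-\lambda_*$ and $\Xi=\prod_{l\ge2}(1+\eta^2/g_l^2)^{d/2}\ge1$.

\emph{Step 1: an upper bound on the density.} For $j\in\mathbb Z$, let $D_j(\lambda)$ be the density of the measure $A\mapsto\E[\Xi\,\mathbf 1\{|w-j|\le\frac12,\ \lambda\in A\}]$. In the change of variables of Lemma~\ref{lem:density}, the weight $\Xi$ turns $\det(\lambda-Y_v)^d$ into $|\det(\lambda+i\eta-Y_v)|^d$, which~\eqref{eq:U} also controls. Combine~\eqref{eq:master}, \eqref{eq:phi}, \eqref{eq:U} and the first claim of Lemma~\ref{lem:sphere}. For any $\omega\ge s$ and any pair $a,b$ allowed in~\eqref{eq:master} with $a+b=2j$, we get
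\[
\log D_j(\lambda)\le O(L)-2(\omega-j)u+H(\omega)-\frac{H(a)+H(b)}2.
\]

For $j\ge0$, take $a=0$, $b=2j$ and $\omega=j+s$. By~\eqref{eq:H}, $H(2j)/2\ge2H(j)$. Also $H(j+s)\le\frac{125}{64}H(j)$ if $j\ge4s$, and $H(j+s)\le125L$ otherwise.

For $j<0$, take $\omega=s$, $a=|a|e^{4\pi i/5}$ with real part $j$, and $b=\bar a$. Since $\cos(12\pi/5)=\cos(8\pi/5)>0.3$,
\[
\frac{d}{dt}\mathrm{Re}\,h(te^{4\pi i/5})=\frac{t^2\big(\cos(12\pi/5)+t\cos(8\pi/5)\big)}{|1+te^{4\pi i/5}|^2}\ge0.3\,h'(t).
\]
Thus $\mathrm{Re}\,H(a)\ge0.3H(|j|)$. In both cases,
\begin{equation}\label{eq:Dj}
\log D_j(\lambda)\le O(L)-2\big(s+(-j)_+\big)u-H(|j|)/25.
\end{equation}
We have $H(|j|)\ge Lj^2/s^2$ for $|j|\ge s$. Summing over $j$ and integrating in $\lambda$ gives
\begin{equation}\label{eq:tail}
\Pr[u\ge t\eta]\le e^{O(L)-2tL}\qquad(t\ge0).
\end{equation}

\emph{Step 2: the edge is reached with probability $e^{-O(L)}$.} Lemma~\ref{lem:sphere} applies to $A=X^2$. Take $v$ in the set it provides, so that $|v^*Xv|\le|Xv|=O(\sqrt n)$. Apply Lemma~\ref{lem:local} with $X'=X$ and $\omega=3s$. Here $D=e^{O(L)}$, and by~\eqref{eq:Lambda} the interval lies in $|u|\le C_1\eta$ for an absolute $C_1$. On that range, \eqref{eq:phi} gives $\varphi_X(\lambda,3s)\ge\varphi_X(\lambda,0)-O(L)$. So~\eqref{eq:master} with $a=b=0$ yields
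\[
\int_{|u|\le C_1\eta}f_X(v,\lambda)\,d\lambda\ge e^{-O(L)}\gamma_{X^2}(v).
\]
Integrating over $v$ and enlarging $C_1$, we obtain $\Pr[u\ge-C_1\eta]\ge e^{-C_1L}$.

\emph{Step 3: the lower tail.} By Lemma~\ref{lem:tools}(b), $\Psi(t)=\Phi^{-1}(\Pr[u\le t\eta])$ is concave. Step 2 gives $\Psi(-C_1)\le\sqrt{2C_1L}$. By~\eqref{eq:tail}, $\Psi(C_2)\ge\sqrt{2C_1L}+\sqrt L$ for a large constant $C_2$. So the slope of $\Psi$ to the left of $-C_1$ is at least $\sqrt L/(C_1+C_2)$. Together with~\eqref{eq:tail}, this gives a constant $K_1$ with $\Pr[|u|>K_1\eta]\le e^{-L}/3$.

\emph{Step 4: the bounds on $w$ and $S$.} For $|u|\le K_1\eta$, \eqref{eq:Dj} gives
\[
\log D_j(\lambda)\le O(L)+2K_1L|j|/s-H(|j|)/25.
\]
The last term is at least quadratic in $|j|/s$ once $|j|\ge s$. So for large $K$, the terms with $|j|\ge Ks-\frac12$ have total mass at most $e^{-L}/3$ on this range of $u$. Summing over all $j$ gives $\E[\Xi\,\mathbf 1\{|u|\le K_1\eta\}]\le e^{O(L)}$. By Markov's inequality, $\log\Xi=O(L)$ outside a further event of probability $e^{-L}/3$. Finally, $\min\{1,t\}\le2\log(1+t)$ gives $S\le1+4\log\Xi$.
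\end{proof}

\subsection{Changing the Input}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Fix $(v,\lambda)$ satisfying the first two bounds of Lemma~\ref{lem:edge}. Put $X_\pm=X\pm E$ and
\[
I_\pm=\int_{\lambda-T+\eta}^\infty f_{X_\pm}(v,\lambda')\,d\lambda'.
\]
We bound the product $I_+I_-$ from below, so that the terms of first order in $E$ cancel.

\emph{Choosing $\omega$.} Let $\omega=K's$, where $K'\ge K+3$ is a constant to be fixed. Since $T\le s$, Lemma~\ref{lem:local} applies to $X_\pm$. Call its intervals $[a_\pm,b_\pm]$. As $v^*Xv=2w-\lambda$, that lemma has $D\le K'e^{O(L)}$ and $\rho\le(O(1)+d\log K')\eta$. Eigenvalue monotonicity gives $\Lambda_{X_\pm}(y)\ge\Lambda_X(y+T)-T\ge\Lambda_X(y)-T$ for $y\ge2s$. So by~\eqref{eq:Lambda},
\[
a_\pm\ge\lambda_*+\big(K'-O(1)-d\log K'\big)\eta-T.
\]
Fix $K'$ so that the coefficient of $\eta$ is at least $K+1$. Then $a_\pm\ge\lambda-T+\eta$.

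\emph{Two second derivatives.} Let $R=(y-X-tE)^{-1}$ with $y\ge2s$ and $|t|\le1$. H\"older's inequality and~\eqref{eq:traces} give
\begin{align*}
\partial_t^2\Lambda_{X+tE}(y)&=d\Tr(R^2ERE)\le dT^2\Tr R^3\le3T^2L/s^3\le3\eta,\\
\partial_t^2\log\gamma_{(y-X-tE)^2}(v)&=-d\Tr(RERE)-2|Ev|^2\ge-T^2(d\Tr R^2+2)\ge-4L.
\end{align*}
Write $\gamma=\gamma_{(\omega-X)^2}(v)$ and $\gamma_\pm=\gamma_{(\omega-X_\pm)^2}(v)$. These two bounds and~\eqref{eq:Lambda} imply
\begin{equation}\label{eq:second}
b_++b_-\le2\lambda_*+O(\eta)\le2\lambda+O(\eta),\qquad\gamma_+\gamma_-\ge e^{-4L}\gamma^2.
\end{equation}

\emph{The product.} Let $\mu=2(\omega-w)$, so that $0\le\mu\le O(s)$. Apply~\eqref{eq:master} to $f_{X_\pm}(v,\lambda')$ with $a=b=\omega$. For $\lambda'\le b_\pm$, the quadratic exponent in that formula is
\[
\tfrac12(\mu+\lambda-\lambda'\mp v^*Ev)^2\ge\tfrac12\mu^2+\mu(\lambda-b_\pm\mp v^*Ev).
\]
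Integrate over $[a_\pm,b_\pm]$ using Lemma~\ref{lem:local}, and multiply the two results. By~\eqref{eq:second} and $s\eta=L$,
\[
I_+I_-\ge e^{-O(L)}\gamma_+\gamma_-\,e^{\mu^2+\mu(2\lambda-b_+-b_-)}\ge e^{-O(L)}\big(\gamma e^{\mu^2/2}\big)^2\ge e^{-O(L)}f_X(v,\lambda)^2.
\]
The last step uses~\eqref{eq:master} and~\eqref{eq:U} for $X$.

\emph{Conclusion.} Now let $(v,\lambda)\sim f_X$. The bounds of Lemma~\ref{lem:edge} fail with probability at most $e^{-L}$. The event that $|\lambda-\lambda_*|\le K\eta$ and $f_X(v,\lambda)<e^{-L}p_X(v)/(2K\eta)$ has probability at most $e^{-L}$, by direct integration. By~\eqref{eq:markov}, $I_-\le p_{X_-}(v)\le e^Lp_X(v)$ fails with probability at most $e^{-L}$. Outside these three events, $I_+\ge e^{-O(L)}p_X(v)$. Since $\eta\ge c_0n^{-1/6}$, the lemma follows.
\end{proof}

\subsection{Shifting the Top Eigenvalue}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
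For $|t|\le\frac12$, let $Y_t$ have the eigenvectors of $Y$ and the eigenvalues $\lambda_l+t(\eta-g_l)_+$. This moves $\lambda$ to $\lambda+t\eta$ and each gap $g$ to $g+t\min\{g,\eta\}$. So $Y\mapsto Y_t$ is a bijection on matrices with distinct eigenvalues. Let $N\le S$ be the number of indices with $g_l<\eta$. For $j<l$, put
\[
\theta_{jl}=\frac{\min\{g_l,\eta\}-\min\{g_j,\eta\}}{g_l-g_j}.
\]
Then $0\le\theta_{jl}\le\min\{1,\eta/g_l\}$, and $\theta_{jl}=0$ unless $g_j<\eta$. Hence $\sum_{j<l}\theta_{jl}^2\le S^2$.

Lebesgue measure on $\Herm_n(\F)$ is $\prod_{j<l}(\lambda_j-\lambda_l)^d\prod_ld\lambda_l$ times a measure on frames. Define
\[
\ell(t)=\frac{\|Y-X\|_2^2-\|Y_t-X\|_2^2}2+(N-1)\log(1+t)+d\sum_{j<l}\log(1+t\theta_{jl}).
\]
A change of variables gives $\E[e^{\ell(t)}F(Y_t)]=\E F(Y)$ for every $F\ge0$. The function $\ell$ is concave, $\ell(0)=0$, and
\[
-\ell''\le S\eta^2+4S+4dS^2.
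\]
On the event of Lemma~\ref{lem:edge}, the right side is $O(L^2)$.

Let $t_0=1/(2\sqrt L)$. On that event, $\ell(t_0)+\ell(-t_0)\ge-O(L)$. Since $\E e^{\ell(\pm t_0)}=1$, both values are at most $L$ outside an event of probability $2e^{-L}$. So with probability at least $1-3e^{-L}$, both are at least $-O(L)$. Concavity then gives $\ell(t)\ge-1$ for all $|t|\le c_2L^{-3/2}$, with $c_2>0$ absolute. For such $t$,
\[
\Pr[\lambda+t\eta\in A]\le e\,\E[e^{\ell(t)}\mathbf 1\{\lmax(Y_t)\in A\}]+3e^{-L}=e\Pr[\lambda\in A]+3e^{-L}.
\]
By~\eqref{eq:scales}, this covers all shifts with $|\tau|\le c_0c_2n^{-1/6}/L$.
\end{proof}

\section{Privacy Guarantees and Lower Bounds}\label{app:main}

\subsection{Privacy Guarantees}

Now $\J$ is arbitrary, and $L=\log(10r/\delta)$. We verify the hypothesis of Lemma~\ref{lem:amplify}. Let $(q_b,\lambda_b)$ be the top idempotent and top eigenvalue of $x_b+z_b$ in $\J_b$. These pairs are independent. The output is the $q_b$ of the winning component.

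\begin{theorem}[Formal version of Theorem~\ref{thm:plus_inf} and the upper bound in Theorem~\ref{thm:simple_inf}]\label{thm:plus}
There is an absolute constant $C$ such that, on every EJA of rank $r$, the mechanism $\RNM^+_\sigma$ is $(\epsilon,\delta)$-private with sensitivity $\Delta$ whenever $\sigma\ge C\Delta\sqrt{\log(r/\delta)}/\epsilon$. If $\J$ is simple, the same holds for $\RNM_\sigma$.
\end{theorem}

\begin{proof}
Let $\|E\|_\infty\le T=\sqrt L$. Let $F_{x,b}$ be the distribution function of $M_b=\max_{b'\ne b}(\lambda_{b'}+\xi_{b'})$, with $F_{x,b}\equiv1$ if $B=1$. For $q\in\J_b$, the output density is
\[
P_x(q)=\E_{\xi}\int f_{x_b}(q,\lambda)F_{x,b}(\lambda+\xi)\,d\lambda\le p_{x_b}(q),
\]
where $\xi$ is standard normal. Eigenvalue monotonicity gives $F_{x+E,b}(t+T)\ge F_{x,b}(t)$.

If $B\ge2$, then $F_{x,b}(M_b)$ is uniform on $[0,1]$. So with probability at least $1-5re^{-L}\ge1-\delta$, every component satisfies $F_{x,b}(M_b)\ge e^{-L}$, $\xi_b\le\sqrt{2L}$, and the conclusion of Lemma~\ref{lem:compare}. The winner $b$ has $\lambda_b+\xi_b\ge M_b$. In the formula for $P_{x+E}(q_b)$, keep only $\lambda\ge\lambda_b-T$ and $\xi\ge\sqrt{2L}+2T$. There $\lambda+\xi\ge M_b+T$, so
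\[
P_{x+E}(q_b)\ge e^{-O(L)}p_{x_b}(q_b)\cdot\Phi(-\sqrt{2L}-2T)\cdot F_{x,b}(M_b)\ge e^{-O(L)}P_x(q_b).
\]
Apply Lemma~\ref{lem:amplify} with $A=O(L)$. If $\J$ is simple, adding a multiple of $\id$ does not change the top idempotent, so the two mechanisms agree.
\end{proof}

\begin{theorem}[Formal version of the upper bound in Theorem~\ref{thm:sum_inf}]\label{thm:sum}
There is an absolute constant $C$ such that, on every EJA of rank $r$, the mechanism $\RNM_\sigma$ is $(\epsilon,\delta)$-private with sensitivity $\Delta$ whenever $\sigma\ge Cr_2^{1/6}\log^2(r/\delta)\Delta/\epsilon$.
\end{theorem}

\begin{proof}
Let $\|E\|_\infty\le T=\min\{c_0,c_1\}\,r_2^{-1/6}/(2L)$, and put $\delta_0=3e^{-L}\le0.15/r$. Now let $F_{x,b}$ be the distribution function of $M_b=\max_{b'\ne b}\lambda_{b'}$. For $q\in\J_b$,
\[
P_x(q)=\int f_{x_b}(q,\lambda)F_{x,b}(\lambda)\,d\lambda\le p_{x_b}(q).
\]
With probability at least $1-9re^{-L}\ge1-\delta$, every component satisfies $F_{x,b}(M_b)\ge2\delta_0$ and the conclusion of Lemma~\ref{lem:compare}. The winner $b$ then has $F_{x,b}(\lambda_b)\ge2\delta_0$ and
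\[
P_{x+E}(q_b)\ge e^{-O(L)}P_x(q_b)\cdot F_{x,b}\big(\lambda_b-2T+c_0r_b^{-1/6}\big).
\]
By Lemma~\ref{lem:amplify}, it suffices to show that the last factor is at least $e^{-O(L)}$. For $b\ge2$ this is immediate, because $2T\le c_0r_b^{-1/6}$.

Suppose that component $1$ wins, and put $a=\lambda_1$. Let $F_j$ be the distribution function of $\lambda_j$, so that $F_{x,1}=\prod_{j\ge2}F_j$. For each $j\ge2$ we have $F_j(a)\ge2\delta_0$, and Lemma~\ref{lem:shift} with $\tau=\pm2T$ gives
\[
1-F_j(a-2T)\le e(1-F_j(a))+\delta_0,\qquad F_j(a-2T)\ge\frac{F_j(a)-\delta_0}e\ge\frac{F_j(a)}{2e}.
\]
Use the first bound when $F_j(a)\ge0.9$ and the second otherwise. In both cases,
\[
-\log F_j(a-2T)\le-18\log F_j(a)+2\delta_0.
\]
Summing over $j$ gives $F_{x,1}(a-2T)\ge(2\delta_0)^{18}e^{-2r\delta_0}\ge e^{-O(L)}$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}[Formal version of the lower bounds in Theorems~\ref{thm:simple_inf} and~\ref{thm:sum_inf}]\label{thm:lb}
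Let $r\ge2$ and $\delta\le\epsilon/10$, and suppose that $\RNM_\sigma$ is $(\epsilon,\delta)$-private with sensitivity $\Delta$. Then $\sigma=\Omega(r_2^{1/6}\Delta/\epsilon)$. If $\J$ is simple, then $\sigma=\Omega(\Delta\sqrt{\log(\epsilon/\delta)}/\epsilon)$.
\end{theorem}

\begin{proof}
First let $B\ge2$. Each $\lmax(z_b)$ has variance $O(r_b^{-1/3})$. This is Lemma~\ref{lem:tools}(d) when $r_b\ge4$, and it follows from the Gaussian Poincar\'e inequality when $r_b\le3$. Put $\mu_b=\E\lmax(z_b)$ and
\[
x(t)=(t-\sigma\mu_1)\id_1-\sigma\mu_2\id_2-N\sum_{b\ge3}\id_b.
\]
Take $t=C\sigma r_2^{-1/6}$ for a large constant $C$, and then take $N$ large. By Chebyshev's inequality, the output lies in $\J_1$ with probability at least $0.9$ on input $x(t)$, and with probability at most $0.05$ on input $x(-t)$. If $2t\le\lfloor1/\epsilon\rfloor\Delta$, group privacy would give $0.9\le e(0.05+\delta/\epsilon)<0.41$. Hence $2t>\Delta/(2\epsilon)$, as required.

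Now let $\J$ be simple. It suffices to prove the second claim. Fix a primitive idempotent $q_0$ and a unit vector $u\in\J_{1/2}(q_0)$, which exists because $r\ge2$. For $t\in\{0,\Delta\}$, the inputs $Nq_0+tu$ are neighbors. Let $y=tu+\sigma z$, and let $(q,\lambda)$ be the top pair of $Nq_0+y$. Taking the inner product of $(Nq_0+y)\circ q=\lambda q$ with $u$ gives
\[
(\lambda-N/2)\langle q,u\rangle=\langle y,q\circ u\rangle.
\]
As $N\to\infty$, we have $\lambda/N\to1$ and $q\to q_0$. So $N\langle q,u\rangle$ converges almost surely to $\langle y,u\rangle\sim\mathcal N(t,\sigma^2)$. The laws $\mathcal N(\Delta,\sigma^2)$ and $\mathcal N(0,\sigma^2)$ therefore satisfy the privacy inequality on every half-line.

On the half-line above $\Delta/2+2\epsilon\sigma^2/\Delta$, their likelihood ratio is at least $e^{2\epsilon}$. The first law gives this half-line mass at least $\Phi(-2\epsilon\sigma/\Delta)$. It follows that $(1-e^{-\epsilon})\Phi(-2\epsilon\sigma/\Delta)\le\delta$. Thus $\Phi(-2\epsilon\sigma/\Delta)\le2\delta/\epsilon\le0.2$, which gives $\epsilon\sigma/\Delta=\Omega(\sqrt{\log(\epsilon/\delta)})$.
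\end{proof}

\end{document}
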